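# Distance Correlation on Stochastic Block Models: A Sharp Exponent 4/3 for the Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to test whether a network depends on its nodal attributes is to turn the network into a metric and compute a distance correlation. This paper determines how many nodes that approach needs, compared with the best possible test. The setting is the stochastic block model with a categorical attribute. Every block and attribute value has probability at least $1/Q$, and the edge probabilities are at most $1/2$ and within a factor $Q$ of each other. The density, the separation of the blocks and the form of the dependence are arbitrary.

Suppose that a test which knows the model detects the dependence on $n$ nodes. Then one polynomial-time network metric, which uses no model parameter except $Q$, makes distance correlation significant on $n^{4/3}$ nodes, up to a factor polynomial in $Q$ and $\log n$. The exponent is sharp: in a family of six-block models with $o(n^{4/3})$ nodes, the standardized distance correlation behaves as under independence for every network metric. An oriented pairwise statistic attains exponent 1, and so does two-sided distance correlation when the attribute is binary. For distance correlation, a polynomial dependence on $Q$ is unavoidable.

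*Keywords:* testing independence, stochastic block model, network metric, distance correlation, information percolation

## 1 Introduction

Network data usually come with measurements on the nodes, and an analysis often begins by asking whether the two are related. Write $\mathbf A$ for the adjacency matrix of an undirected graph and $\mathbf X=(X_i)$ for the attributes. The null hypothesis is that $\mathbf A$ and $\mathbf X$ are independent.

Fosdick and Hoff [1] test this hypothesis within a latent factor model. Lee, Shen, Priebe and Vogelstein [2] proposed a nonparametric route: compute diffusion distances between the nodes, and apply distance correlation [3] or a multiscale version of it. They studied consistency for exchangeable graphs and compared metrics by simulation on block models. Later work treats high-dimensional covariates [4] and independence between several latent position graphs [5].

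Consistency does not say what is lost by passing through a metric. Distance covariance uses the attributes two at a time, whereas the likelihood ratio uses all of them jointly. Comparing the two is difficult because the graph keeps its own hidden structure under the null hypothesis. The closest optimality results for simple statistics in block models, those of Mossel, Sly and Sohn [6] and Bangachev and Bresler [7], have an Erdős–Rényi null. To my knowledge, no published result compares distance correlation with the optimal independence test model by model.

This paper makes that comparison for block models with a categorical attribute, under the bounds stated in the abstract. Theorem 2.4 is a finite-sample statement, uniform over this class, so it covers nearly identical blocks and arbitrarily weak dependence. It shows that pairs of attributes suffice for nearly optimal testing, and that distance correlation needs at most the $4/3$ power of the optimal number of nodes, both up to factors polynomial in $Q$ and the logarithm of the size. Theorem 3.1 shows that no metric improves the exponent. Theorem 3.2 shows that no polynomial bound holds over all exchangeable graphs.

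The main step replaces the network by a more informative experiment supported on a random forest. The comparison with an erasure channel comes from the information-percolation method [8, 9]. Here the unerased observations are kept noisy, which preserves the cancellations of the original model. The proofs also borrow the doubling of a subgraph from quasirandomness [10], signed tree counts from [11], spectral clustering with sample splitting from [12], and a Gaussian decomposition of spin systems from [13].

## 2 Results

Throughout, $c$ denotes a positive absolute constant that may change from line to line. The norms $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms.

### 2.1 Block Models and Distance Correlation

Let $Q\ge2$ be an integer. In a model of the class $\mathcal M(Q)$, the pairs $(\xi_i,X_i)$ of block and attribute are i.i.d. Every block and every attribute value has probability at least $1/Q$, and their joint law is otherwise arbitrary. Given these pairs, the edges are independent with probabilities $B_{\xi_i\xi_j}$, where
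$$0<\rho/Q\le B_{ab}\le\rho\le 1/2,\qquad \rho=\max_{a,b}B_{ab}.$$

Let $P_n$ be the law of $(\mathbf A,\mathbf X)$ on $n$ nodes and $P_n^0$ the product of its two marginals. The benchmark is the *detection size*
$$n_*=\min\{n:\mathrm{TV}(P_n,P_n^0)\ge1/2\},$$
assumed finite. On fewer nodes, the two error probabilities of any test sum to more than $1/2$, even if the test knows the model.

Now let $N\ge6$ nodes be observed. A *network metric* is a distance matrix $C$ computed from $\mathbf A$ and possibly from independent random numbers. Unless stated otherwise, the attribute metric is $D_{ij}=\mathbf 1\{X_i\ne X_j\}$.

Write $C^U$ for the U-centered matrix of [14]. It is the orthogonal projection of $C$ onto the symmetric matrices with zero diagonal and zero row sums. The standardized distance correlation is
$$Z(C,\mathbf X)=\sqrt{\frac{N(N-3)}2}\;\frac{\langle C^U,D^U\rangle}{\|C^U\|\,\|D^U\|},\tag{1}$$
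with $0/0=0$. The U-centered matrices form an irreducible representation of the symmetric group, of dimension $N(N-3)/2$. By Schur orthogonality, $Z$ has mean 0 and variance 1 when the attributes are permuted at random. Hence $|Z|\ge R$ gives a two-sided permutation p-value of at most $R^{-2}$.

### 2.2 Reduction to Pairs of Attributes

Fix $R\ge2$. Split the nodes into three sets $S_1,S_2,S_3$ of size $\lfloor N/4\rfloor$ and a remainder $V$. The first lemma groups the blocks into *colors*, so that blocks of the same color have nearly equal edge probabilities. All proofs are in the Appendix.

**Lemma 2.1** (Coloring). There is an absolute $c_1\ge1$ with the following property, where $L_1=(QR\log N)^{c_1}$. A randomized polynomial-time procedure with input $(\mathbf A,Q,R)$ returns colors for the nodes of $V$, a symmetric array indexed by colors, and a positive number. If the model is in $\mathcal M(Q)$ and $N\ge L_1n_*$, then with probability at least $1-1/(4R)$ these outputs equal $\kappa(\xi_i)$, $p$ and $\hat\rho$, where
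$$\rho\le\hat\rho\le4Q\rho,\qquad \max_{a,b}|B_{ab}-p_{\kappa(a)\kappa(b)}|\le L_1\sqrt{\rho/N}.\tag{2}$$
Here $\kappa$ maps blocks to colors, and the triple $(\kappa,p,\hat\rho)$ is independent of the blocks, attributes and edges inside $V$.

Put
$$\Delta_{ab}=\frac{B_{ab}-p_{\kappa(a)\kappa(b)}}{\sqrt{\hat\rho}},\qquad g_x(a)=P(X=x\mid\xi=a)-P(X=x).$$
A *marked tree* $H$ is a finite tree in which each vertex $u$ has a color $\kappa_u$, and one or more vertices are marked with an attribute value $x_u$. Its density at scale $s$ is
$$t_s(H)=E\Big[\prod_u\mathbf 1\{\kappa(\xi_u)=\kappa_u\}\prod_{u\text{ marked}}g_{x_u}(\xi_u)\prod_{uw\in H}\sqrt s\,\Delta_{\xi_u\xi_w}\Big],$$
where the $\xi_u$ are independent blocks.

**Lemma 2.2** (Detectable dependence has a tree witness). Consider a model in $\mathcal M(Q)$, and let $s=1600Q^6n_*$. If $\hat\rho\le4Q\rho$ and $\sqrt s\max|\Delta_{ab}|\le1/2$, then some marked tree has $|t_s(H)|\ge s^{-1/2}$.

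A *mirror tree* consists of two copies of a colored rooted tree whose roots are joined to one new colored vertex. The two roots carry the same mark, and there are no other marks.

**Lemma 2.3** (Two marks suffice). Mirror trees have nonnegative density. Under the hypotheses of Lemma 2.2, both of the following hold.

1. Some tree with one mark has $|t_s|\ge s^{-1/2}$, or some mirror tree has $t_s\ge1/(Qs)$.
2. Some tree with one or two marks has $|t_s|\ge1/(Q\sqrt s)$.

### 2.3 Dependence Testing via Tree Metrics

Let $n=\lfloor N/(4L_1^2)\rfloor$ and $k=\lfloor\log N/\log Q\rfloor$. Choose disjoint sets $V_1,\dots,V_{2k}\subset V$ of size $n$. Using the output of Lemma 2.1, let $\hat\kappa_i$ be the color of node $i$, and put
$$W_{ij}=(A_{ij}-p_{\hat\kappa_i\hat\kappa_j})/\sqrt{n\hat\rho}.$$

A *pattern* $F$ is a colored tree on $\{1,\dots,v\}$, where $v=v(F)\le k$, with either one distinguished vertex or an ordered pair of distinct ones. Keep one pattern from each isomorphism class. There are at most $(16Q)^v$ patterns of size $v$. Give the tuple $(i_1,\dots,i_v)\in V_1\times\dots\times V_v$ the weight
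$$n^{-1/2}\prod_u\mathbf 1\{\hat\kappa_{i_u}=\kappa_u\}\prod_{uw\in F}W_{i_ui_w}.\tag{3}$$
Define an $N\times N$ matrix $K^F$, with zero diagonal, as follows.

- If $F$ has two distinguished vertices, $K^F_{ij}$ is the total weight of the tuples that place them at $i$ and $j$.
- If $F$ has one, let $\phi_i$ be the total weight of the tuples that place it at $i$. Define $\phi'$ in the same way on $V_{k+1},\dots,V_{k+v}$, and set $K^F=\phi\phi'^{\,T}$.

Let $M=c_2Q^2R$ for a large absolute constant $c_2$. With independent $\zeta_F$ uniform on $[-1,1]$, put
$$K^{(1)}=\sum_{F\text{ one-mark or mirror}}M^{-3v(F)}K^F,\qquad K^{(2)}=\sum_{F}\zeta_F\,M^{-3v(F)}K^F.$$
Replace either matrix by zero if its norm exceeds 1. The two metrics are
$$C^{(h)}_{ij}=3-\tfrac12\big(K^{(h)}_{ij}+K^{(h)}_{ji}\big)\qquad(i\ne j,\ h=1,2).$$
Their off-diagonal entries lie in $[2,4]$, so the triangle inequality holds. There are $O(N^5)$ patterns and each $K^F$ is obtained by matrix products, so the construction takes polynomial time.

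The smallest mirror patterns count common neighbors in the centered graph, as a diffusion kernel does. Larger ones reweight the two endpoints by features of their neighborhoods.

Finally, let $\hat e_x$ be the vector $(\mathbf 1\{X_i=x\})_{i\le N}$ minus its mean. The *oriented statistic* is
$$Y=\max_{x,y}|\hat e_x^TK^{(2)}\hat e_y|.$$

**Theorem 2.4** (Number of nodes that suffices). There is an absolute $c_3$ such that, with $L=(QR\log N)^{c_3}$, each of the following holds with probability at least $1-1/R$, for every model in $\mathcal M(Q)$.

- (a) If $N\ge L\,n_*^{4/3}$, then $Z(C^{(1)},\mathbf X)\ge R$.
- (b) If $N\ge L\,n_*$ and the attribute is binary, then $|Z(C^{(2)},\mathbf X)|\ge R$.
- (c) If $N\ge L\,n_*$, then the permutation p-value of $Y$ is at most $R^{-2}$.

The matrices $K^{(h)}$ do not use $\mathbf X$. The permutation tests are therefore valid whenever the attributes are exchangeable and independent of the network, whatever the law of the network.

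## 3 Sharpness

The first example has six equally likely blocks $(\text{side},x)\in\{1,2\}\times\mathbb Z_3$, and the attribute is $x$. Let $r(0)=0$, $r(1)=1$ and $r(2)=-1$. Edges have probability $1/2$ inside side 1 and $1/4$ inside side 2. For $i$ on side 1 and $j$ on side 2, the probability is
$$\tfrac14+\theta\,r(X_i-X_j),\qquad0<\theta\le1/8.\tag{4}$$
This model belongs to $\mathcal M(6)$. Its nodes have cyclic preferences, whose leading effect changes sign when two attributes are exchanged. A distance between attributes is unchanged by that exchange.

**Theorem 3.1** (No metric improves the exponent). In model (4), $n_*$ is of order $1/\theta$. Let $N\to\infty$ and $\theta\to0$ with $N=o(n_*^{4/3})$. Then one can construct i.i.d. uniform attributes $\mathbf X^0$, independent of $\mathbf A$, such that
$$Z(C,\mathbf X)-Z(C,\mathbf X^0)\to0\quad\text{in probability}.$$
This holds for every sequence of network metrics, even ones that depend on $\theta$, and for every fixed metric on the attribute values. In particular, $\limsup P(|Z|>z)\le z^{-2}$ for all $z>0$.

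The second example has many blocks. Let $d$ be even and $Q=2^d$, and let the blocks be uniform on $\mathbb F_2^d$. Put
$$B_{ab}=\frac38+\frac1{8d}\sum_{l=1}^d(-1)^{a_l+b_l},\qquad X=f(\xi),\quad f(a)=(-1)^{a_1a_2+\dots+a_{d-1}a_d}.\tag{5}$$
Here $f$ is the standard bent function [15]. This model belongs to $\mathcal M(Q)$.

**Theorem 3.2** (A power of $Q$ is necessary). In model (5), $n_*\le cd^5$. If $N\to\infty$ and $N=o(Q^{1/4})$, then $\limsup P(|Z|>z)\le z^{-2}$ for every sequence of network metrics and all $z>0$.

Thus there are exchangeable graphs on which distance correlation needs $\exp(cn_*^{1/5})$ nodes, whatever the network metric.

## 4 Conclusion and Future Work

On $\mathcal M(Q)$, the approach of [2] has a precise worst-case cost. With a suitable metric, distance correlation needs the $4/3$ power of the optimal number of nodes, up to the factor $L$, and no metric has a smaller exponent. The loss is caused by the symmetry of distances, since an oriented pairwise statistic removes it.

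Several questions remain open. The metrics used here differ from the diffusion distance of [2], and the exponent $c_3$ has not been optimized for practical use. The lower bounds cover one metric, and hence any fixed number of metrics, but not a scan over a growing family as in multiscale correlation. The upper bounds do not cover continuous attributes, continuous degree corrections, or edge probabilities of different orders.

## 5 Appendix

### 5.1 Proofs

***Proof of Lemma 2.1.*** A graph on $n_*$ nodes is nonempty with probability at most $n_*^2\rho/2$. Both $P_{n_*}$ and $P^0_{n_*}$ are within this total variation distance of the law with an empty graph. Hence $\rho\ge1/(2n_*^2)$.

Write $m=\lfloor N/4\rfloor$ and $\ell=\log N$. When $c_1$ is large, each of the six events below fails with probability at most $1/(24R)$.

(i) Every block has at least $m/(2Q)$ nodes in each $S_h$. This follows from the Chernoff bound.

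(ii) Let $A'$ be the $S_1\times S_2$ submatrix of $\mathbf A$, and let $\hat\rho$ be $2Q$ times its mean entry. Then $\rho\le\hat\rho\le4Q\rho$. By Chebyshev's inequality the failure probability is at most $4Q/(m^2\rho)$. Put $\sigma^2=\hat\rho+1/m$.

(iii) Let $P'$ be the mean of $A'$ given the blocks. The matrix Bernstein inequality [16] gives, with probability at least $1-1/N$,
$$\|A'-P'\|_{\rm op}\le c(\sqrt{m\rho\ell}+\ell)\le c\ell\sigma\sqrt m.$$

Let $v_1,\dots,v_Q$ be the leading right singular vectors of $A'$, and let $\Pi$ project onto their span. As $P'$ has rank at most $Q$,
$$\|P'(I-\Pi)\|_{\rm op}\le2\|A'-P'\|_{\rm op}.$$
The row $P'_a$ of block $a$ occurs at least $m/(2Q)$ times, so $|(I-\Pi)P'_a|\le c\ell\sigma\sqrt Q$.

Form $\tilde v_l$ from $v_l$ by setting to zero the entries larger than $8Q/\sqrt m$ in absolute value. The removed part has $\ell^1$ norm at most $\sqrt m/(8Q)$.

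The vector $y=P'_a-P'_{a'}$ is constant on blocks, so $|y|_\infty\le\sqrt{2Q/m}\,|y|$. Either $|y|\le c\ell\sigma\sqrt Q$, or $|\Pi y|\ge|y|/2$. In the second case some $l$ has $|\langle y,v_l\rangle|\ge|y|/(2\sqrt Q)$, and then $|\langle y,\tilde v_l\rangle|\ge|y|/(4\sqrt Q)$. In both cases,
$$|y|\le c\sqrt Q\,\Big(\ell\sigma+\max_l|\langle y,\tilde v_l\rangle|\Big).\tag{6}$$

(iv) For $i\in S_3\cup V$ put $U_{il}=\sum_{j\in S_2}A_{ij}\tilde v_{lj}$. Given the blocks and $A'$, its mean is $u_{\xi_il}$, where $u_{al}=\langle P'_a,\tilde v_l\rangle$. Bernstein's inequality gives $|U_{il}-u_{\xi_il}|\le cQ\ell\sigma$ for all $i$ and $l$.

(v) Lay a uniformly shifted grid of width $L_0\sigma$ on $\mathbb R^Q$, where $L_0=(QR\ell)^{c_0}$. For a large absolute $c_0$, none of the at most $Q^2$ numbers $u_{al}$ is within $cQ\ell\sigma$ of a grid boundary.

Color node $i$ by the cell containing $U_i$, and let $\kappa(a)$ be the cell containing $u_a$. By (iv) and (v), node $i$ has color $\kappa(\xi_i)$. If $\kappa(a)=\kappa(a')$, then (6) gives
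$$|B_{ab}-B_{a'b}|\le\min\{\rho,\ cQL_0\sigma/\sqrt m\}\le cQ^{3/2}L_0\sqrt{\rho/m}.$$
For the last step, use the first term if $\rho<1/m$ and the second otherwise. By symmetry, $B$ varies by at most twice this amount on each pair of colors.

(vi) Let $p$ consist of the edge densities between the classes $\kappa(\xi_i)$ in $S_3$. Given the blocks, each entry has variance at most $cQ^2\rho/m^2$. So all entries are within $\sqrt{\rho/m}$ of their means, except with probability $cQ^4/m$.

These bounds give (2). The triple $(\kappa,p,\hat\rho)$ depends only on the grid and on the sample on $S_1\cup S_2\cup S_3$. The procedure computes $p$ from the observed colors, which gives the same array on these events. If more than $Q$ colors appear or a quantity is undefined, it returns a fixed default. □

***Proof of Lemma 2.2.*** Work on $n_*$ nodes and reveal the colors $\kappa(\xi_i)$. Under the null law the attributes are independent of blocks and edges. For two laws put $\mathcal D(P,P^0)=\chi^2(P\,\|\,\bar P)$, where $\bar P=(P+P^0)/2$. Then
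$$\mathrm{TV}^2\le\mathcal D\le\mathrm{TV}.\tag{7}$$

*Step 1: a more informative experiment.* Let $\varepsilon=1/(200Q^4)$, $\alpha=\varepsilon/n_*$ and $\Gamma=\sqrt s\Delta$. Replace $A_{ij}$ by an observation that is erased with probability $1-\alpha$ and is otherwise a sign with mean $\Gamma_{\xi_i\xi_j}$. Each such replacement can only increase $\mathcal D$.

To see this, let $o$ denote all the other observations, including colors and attributes. Then
$$1+\mathcal D=\sum_o\frac{P(o)^2}{\bar P(o)}\Big(1+\chi^2\big(P(\cdot\mid o)\,\|\,\bar P(\cdot\mid o)\big)\Big).$$
Let $\beta$ and $\bar\beta$ be the conditional means of $B_{\xi_i\xi_j}$ given $o$ under $P$ and $\bar P$. For the original edge, the inner divergence is
$$\frac{(\beta-\bar\beta)^2}{\bar\beta(1-\bar\beta)}\le\frac{2Q}{\rho}(\beta-\bar\beta)^2.$$
Given the colors, $\Gamma$ is an affine function of $B$ with slope $\sqrt{s/\hat\rho}$. So for the new observation the inner divergence is at least $\alpha s(\beta-\bar\beta)^2/\hat\rho$. This is no smaller, because $\alpha s=8Q^2$ and $\hat\rho\le4Q\rho$.

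Replace all pairs in turn. By (7) and the definition of $n_*$, the two laws in the new experiment have total variation distance at least $1/4$.

*Step 2: expansion on a forest.* Suppose that $|t_s(H)|<s^{-1/2}$ for every marked tree. The unerased pairs form an Erdős–Rényi graph, independent of blocks and attributes. It contains a cycle with probability at most $\sum_{j\ge3}\varepsilon^j<0.01$. Given this graph, the observations on different components are independent under both laws.

Consider a tree component with $v$ vertices. An outcome $o$ with colors $\kappa_u$, attributes $x_u$ and signs $\omega_{uw}$ has probability
$$P(o)=2^{1-v}E\Big[\prod_u\mathbf 1\{\kappa(\xi_u)=\kappa_u\}\big(P(X=x_u)+g_{x_u}(\xi_u)\big)\prod_{uw}(1+\omega_{uw}\Gamma_{\xi_u\xi_w})\Big].$$
Expand both products. The terms containing no $g$ sum to $P^0(o)$. Every other expectation factors over the components of a subforest. At least one component is marked, and all other factors have absolute value at most 1. There are at most $2^v2^{v-1}$ terms, so
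$$|P(o)-P^0(o)|\le2^vs^{-1/2}.$$

There are at most $(2Q^2)^v$ outcomes, and each has $P^0(o)\ge(4Q^2)^{-v}$. The $\chi^2$ divergence on the component, and hence its Kullback–Leibler divergence, is at most $(32Q^4)^v/s$.

The expected number of tree components of size $v$ is at most $\binom{n_*}vv^{v-2}\alpha^{v-1}\le n_*e^v\varepsilon^{v-1}$. The expected total divergence of the tree components is therefore at most
$$\frac{32eQ^4n_*}{s}\sum_{v\ge1}(32eQ^4\varepsilon)^{v-1}<0.025.$$
By Pinsker's and Jensen's inequalities, the total variation distance is at most $0.01+\sqrt{0.0125}<1/4$. This contradicts Step 1. □

***Proof of Lemma 2.3.*** Take a colored rooted tree whose only mark is at the root, and join the root to a new vertex of block $a$. Average the factors belonging to this branch, including the new edge, over the blocks in the branch. Call the result $b(a)$.

The mirror tree made from this branch, with central color $\kappa_0$, has density
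$$\sum_{a:\kappa(a)=\kappa_0}P(\xi=a)\,b(a)^2\ge0.$$
For a suitable $\kappa_0$ this is at least $|b|_\infty^2/Q$.

Let $H$ be the tree from Lemma 2.2. If it has one mark, both statements hold. Otherwise, consider the smallest subtree containing all the marks. Cutting the edge of this subtree at one of its leaves detaches a branch of $H$ of the kind just described. All remaining factors are bounded by 1, so $|b|_\infty\ge|t_s(H)|\ge s^{-1/2}$. This proves statement 1.

If $H$ has two marks, it satisfies statement 2 itself. If it has three or more, the subtree has two nonadjacent leaves, which give disjoint branches $b$ and $b'$. Then $|b|_\infty|b'|_\infty\ge s^{-1/2}$, so one of them yields a mirror tree of density at least $1/(Q\sqrt s)$. □

***Proof of Theorem 2.4.*** By Lemma 2.1, at a cost of $1/(4R)$ in probability, the matrices may be computed from a triple $(\kappa,p,\hat\rho)$ that satisfies (2) and is independent of the sample on $V$. For such a triple $\sqrt n\max|\Delta_{ab}|\le1/2$. Given the blocks, the $W_{ij}$ are independent, with
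$$EW_{ij}=\Delta_{\xi_i\xi_j}/\sqrt n,\qquad |EW_{ij}|\le1/n,\qquad EW_{ij}^2\le2/n.$$

*Step 1: signal.* Put $\mu(H)=\sqrt n\,t_n(H)$ and $\lambda=n/s$, where $s=1600Q^6n_*$. For a tree with $v$ vertices,
$$\mu(H)=\lambda^{v/2}\sqrt s\,t_s(H).$$
For large $c_3$, we have $\lambda\ge M^{10}s^{1/3}$ in case (a), and $\lambda\ge M^{10}$ in cases (b) and (c). In particular $s\le n$, so Lemma 2.3 applies. It provides a tree $H_*$ with at most two marks and
$$|\mu(H_*)|\ge M^{5v(H_*)}/Q.\tag{8}$$
In cases (b) and (c) this is statement 2. In case (a), statement 1 gives a one-mark tree or a mirror tree. A mirror tree has $v\ge3$, so $\lambda^{v/2}\ge M^{5v}\sqrt s$, which compensates for its smaller density.

Since $|\mu(H_*)|\le\sqrt N$, (8) forces $v(H_*)\le k$. So the pattern of $H_*$ occurs in the construction.

*Step 2: noise.* At each distinguished vertex of $F$, multiply the weight (3) by a function of that node's attribute, bounded by 1. Let $\Sigma_F$ be the sum over all tuples.

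Disjoint tuples are independent. At most $n^{2v-|J|}$ pairs of tuples agree exactly on a given nonempty set $J$ of vertices. If $J$ spans $j$ edges of $F$, these pairs contribute at most
$$n^{-1}n^{2v-|J|}(2/n)^{j}n^{-2(v-1-j)}=2^jn^{1-|J|+j}\le2^v$$
to the second moment,  because $j\le|J|-1$ in a forest. Summing over $J$ gives $\mathrm{Var}\,\Sigma_F\le4^v$. Restricting to the sets $J$ that contain the distinguished vertices gives $E\|K^F\|^2\le4^v$ for two-mark patterns, and $E|\phi|^2\le4^v$ for one-mark patterns.

Use the functions $1$ and $e_x=\mathbf 1\{X=x\}-P(X=x)$. All the means are at most $\sqrt n$ in absolute value. With functions $e_x$ at all the distinguished vertices, the mean is $\mu(H)$ for the corresponding marked tree.

For large $c_2$, Chebyshev's and Markov's inequalities and a union bound over patterns give the following, except with probability $1/(4R)$. All these sums, including the second copies, are within $(M/7)^v$ of their means, and $\|K^F\|\le M^{2v}$ for all $F$. Consequently $\|K^{(h)}\|\le\sum_v(16Q/M)^v\le1$.

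Except with a further probability $1/(4R)$, the sample mean of every $e_x$ is at most $\sqrt{4R/N}\le n^{-1/2}$ in absolute value. Expand $\hat e_x$ as $e_x$ minus its sample mean. The sums formed with $\hat e_x$ are then within $4(M/7)^v+3\le M^v$ of $\mu(H)$. Hence
$$\begin{aligned}|\hat e_x^TK^F\hat e_y-\mu(H)|&\le M^v&&\text{for two marks }x,y,\\ \hat e_x^TK^F\hat e_x&\ge\tfrac12\mu(H)^2-3M^{2v}&&\text{for one mark }x.\end{aligned}\tag{9}$$

*Step 3: passage to distance correlation.* Let $\Theta_{ij}=\sum_x\hat e_{xi}\hat e_{xj}$ for $i\ne j$, and $\Theta_{ii}=0$. Off the diagonal, $\Theta+D$ has the form $r_i+r_j$, so $\Theta^U=-D^U$. The row sums of $\Theta$ lie in $[-2,0]$, so U-centering changes its entries by $O(1/N)$. Therefore
$$\Big|\langle (C^{(h)})^U,D^U\rangle-\sum_x\hat e_x^TK^{(h)}\hat e_x\Big|\le c.\tag{10}$$
Also $\|(C^{(h)})^U\|\le1$ and $\|D^U\|\le N$. So $Z$ has the sign of this inner product and at least half its absolute value.

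*Step 4: conclusion.* For (a), recall that mirror trees have $\mu\ge0$. By (8) and (9),
$$\sum_x\hat e_x^TK^{(1)}\hat e_x\ge\frac{M^2}{2Q}-3Q\sum_{v\ge1}(16Q/M)^v\ge 2R+c.$$
With (10), this gives $Z\ge R$.

For (b) and (c), let $F$ be the pattern of $H_*$ and $x,y$ its marks, with $x=y$ if there is only one. By (8) and (9), the coefficient of $\zeta_F$ in $\hat e_x^TK^{(2)}\hat e_y$ has absolute value at least $M^2/(2Q)$. Conditioning on everything except $\zeta_F$, the probability that $Y\le cQR$ is at most $2cQ^2R/M^2\le1/(4R)$.

For a binary attribute the two vectors $\hat e_x$ are negatives of each other. The sum in (10) then has absolute value $2Y$, which proves (b).

For (c), permute the attributes at random. The vectors $\hat e_x$ are bounded and sum to zero. A product of four of their entries therefore has expectation $O(N^{-2})$ when it involves four distinct nodes, and $O(N^{-1})$ when it involves three. By Cauchy–Schwarz,
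$$E(\hat e_x^TK\hat e_y)^2\le c\|K\|^2$$
for every $K$ with zero diagonal. So the p-value of $Y$ is at most $cQ^2/Y^2$. This is at most $R^{-2}$ once the constant in the bound $Y\ge cQR$ is large enough. □

***Proof of Theorem 3.1.*** *Step 1: the detection size.* On $n$ nodes, the degrees concentrate near $3n/8$ on side 1 and $n/4$ on side 2. They reveal the sides with probability tending to 1.

Given the sides, of sizes $n_1$ and $n_2$, consider $\sum(A_{ij}-\frac14)r(X_i-X_j)$ over the cross pairs. Its mean is $2\theta n_1n_2/3$ under $P_n$ and 0 under $P_n^0$. Its variance is $O(n^2)$ under both. Hence $n_*\le c/\theta$.

Conversely, $P_n$ and $P_n^0$ both have Kullback–Leibler divergence $O(\theta^2n^2)$ from the model with $\theta=0$. So $n_*\asymp1/\theta$, and the hypothesis on $N$ reads $\theta^4N^3\to0$.

*Step 2: the posterior law.* Condition on the sides from now on. Represent $X_i$ by the unit vector $\chi_i\in\mathbb R^2$ at angle $2\pi X_i/3$. Then $r_{ij}=r(X_i-X_j)$ is an antisymmetric bilinear form in $\chi_i,\chi_j$, and $r_{ij}^2=\frac23(1-\chi_i^T\chi_j)$.

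Put $y_{ij}=\frac{16}3(A_{ij}-\frac14)$. The likelihood of the attributes, relative to $\theta=0$, is
$$\Lambda(\mathbf X)=\prod_{\rm cross}(1+\theta y_{ij}r_{ij}).$$
For $r\in\{0,\pm1\}$ we have $\log(1+br)=r\,\mathrm{artanh}\,b+\frac12r^2\log(1-b^2)$. So the law of $\chi\in\mathbb R^{2N}$ given $\mathbf A$ is proportional to $\exp(\chi^TJ\chi/2)$, for a symmetric $J$ with
$$\|J\|_{\rm op}\le c(\theta\|y\|_{\rm op}+\theta^2N).$$

Given the attributes, $y$ has independent bounded entries with means $O(\theta)$. With probability tending to 1, therefore, $\|J\|_{\rm op}\le\eta:=c\theta\sqrt N$, and $\eta\to0$. The posterior is invariant under a common shift of the attributes, so $E[\chi\mid\mathbf A]=0$.

If $C^U=0$, both statistics vanish. Otherwise normalize $\|C^U\|=1$. Since $C^U$ has zero row sums, only the doubly centered part of the attribute metric matters. That part equals $h_{ij}=\chi_i^TS\chi_j$ for a fixed nonzero *symmetric* $2\times2$ matrix $S$. The numerator in (1) is thus
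$$T=\chi^T\mathbf K\chi,\qquad\mathbf K=C^U\otimes S.$$
Constants below may depend on $S$.

*Step 3: the conditional mean.* Let $E_0$ denote expectation over the graph with $\theta=0$. Let $\mathbf X,\mathbf X'$ be independent uniform attribute vectors, and put $\gamma=16\theta^2/3$. Then
$$E_0\big(E_{\mathbf X}[h_{ij}\Lambda]\big)^2=E_{\mathbf X,\mathbf X'}\Big[h_{ij}h'_{ij}\prod_{\rm cross}(1+\gamma r_{kl}r'_{kl})\Big].\tag{11}$$
Write the product as $G\,G_iG_j$, times the factor $1+\gamma r_{ij}r'_{ij}$ if $ij$ is a cross pair. Here $G$ collects the pairs that avoid $i$ and $j$, while $G_i$ and $G_j$ collect the remaining pairs at $i$ and at $j$.

First, $EG^2\le c$. Indeed, $G^2\le\exp(2\gamma\sum r_{kl}r'_{kl})$. Condition on the attributes of side 2 and apply Hoeffding's lemma to each node of side 1. This bounds the expectation by $E\exp(2\gamma^2N\mathcal V^2)$, where $\mathcal V$ is the largest absolute value among nine sums, each of at most $N$ independent, centered, bounded variables. The last expectation is bounded because $\gamma N\to0$.

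Second, given $(X_i,X_i')$, the variable $G_i$ is a product of independent factors that have mean 1 and lie within $\gamma$ of 1. Burkholder's inequality gives $\|G_i-1\|_{L^4}\le c\gamma\sqrt N$, and likewise for $G_j$.

The function $h_{ij}h'_{ij}$ is centered in the variables of each of its two nodes. By Hölder's inequality,
$$|E[h_{ij}h'_{ij}GG_iG_j]|=|E[h_{ij}h'_{ij}G(G_i-1)(G_j-1)]|\le c\gamma^2N.$$
For a cross pair there is one more term. Because $h$ is symmetric and $r$ is antisymmetric, $E[h_{ij}r_{ij}]=0$. That term therefore equals
$$\gamma E[h_{ij}h'_{ij}r_{ij}r'_{ij}G(G_iG_j-1)]=O(\gamma^2\sqrt N).$$
So (11) is $O(\theta^4N)$ for every pair.

Let $\bar\Lambda=E_{\mathbf X}\Lambda$. Then $E[h_{ij}\mid\mathbf A]=E_{\mathbf X}[h_{ij}\Lambda]/\bar\Lambda$, and $P(\bar\Lambda<\delta)\le\delta$ for every $\delta>0$. Moreover,
$$E\Big[\mathbf 1\{\bar\Lambda\ge\delta\}\sum_{i\ne j}E[h_{ij}\mid\mathbf A]^2\Big]\le c\theta^4N^3/\delta\to0.$$
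By Cauchy–Schwarz, $E[T\mid\mathbf A]\to0$ in probability, uniformly over $C$.

*Step 4: the coupling.* Fix $\mathbf A$ with $\|J\|_{\rm op}\le\eta$. Outside this event, draw $\mathbf X^0$ independently. Following [13], put $\tilde J=J+2\eta I$ and draw $\varphi\sim N(\tilde J\chi,\tilde J)$. Since $|\chi|^2$ is constant, the joint density is proportional to
$$\exp\big(-\tfrac12\varphi^T\tilde J^{-1}\varphi+\varphi^T\chi\big).$$
Given $\varphi$, the $\chi_i$ are independent, with laws proportional to $e^{\varphi_i^T\chi_i}$. Their mean $m=m(\varphi)$ is a 1-Lipschitz function of $\varphi$, and $Em=0$.

The negative log density of $\varphi$ has Hessian at least $1/(3\eta)-1\ge1/(4\eta)$. The Brascamp–Lieb inequality [17] then gives $\mathrm{Var}\,f(\varphi)\le4\eta E|\nabla f|^2$ for smooth $f$. It follows successively that
$$E[mm^T]\preceq4\eta I,\qquad E|\mathbf Km|^2\le c\eta,\qquad\mathrm{Var}(m^T\mathbf Km)\le c\eta^2.$$
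Also $E|\varphi_i|^2\le c\eta$. The diagonal blocks of $\mathbf K$ vanish, so $E[m^T\mathbf Km]=E[T\mid\mathbf A]$.

Given $\varphi$, couple each $\chi_i$ with a uniform $\chi_i^0$, independently over $i$, so that they differ with probability at most $c|\varphi_i|$. Then $\chi^0$ is independent of $(\mathbf A,\varphi)$, and its construction does not involve $C$. With $u=\chi-m$ and $T^0=(\chi^0)^T\mathbf K\chi^0$,
$$T-T^0=m^T\mathbf Km+2m^T\mathbf Ku+\big(u^T\mathbf Ku-T^0\big).$$

The first term tends to zero in probability, by Step 3 and the variance bound. The second has second moment at most $4E|\mathbf Km|^2\le c\eta$. The third is a sum over unordered pairs of terms that are orthogonal given $\varphi$. Its second moment is at most
$$c\sum_{i\ne j}(C^U_{ij})^2\,E(|\varphi_i|+|\varphi_j|)\le c\sqrt\eta.$$
Hence $T-T^0\to0$ in probability.

Finally, $E(T^0)^2\le c$, and $\|D^U\|/N$ has the same positive limit for $\mathbf X$ and $\mathbf X^0$, since both are i.i.d. uniform. This proves the convergence. The tail bound follows from $EZ(C,\mathbf X^0)^2\le1$. □

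***Proof of Theorem 3.2.*** Let $z_i=((-1)^{\xi_{il}})_{l\le d}$. For distinct nodes $i,j,k$,
$$E[A_{ik}A_{jk}\mid\xi_i,\xi_j]=\frac9{64}+\frac{\langle z_i,z_j\rangle}{64d^2}.$$
Take $n=cd^5$ with $c$ large. By Hoeffding's inequality, the counts of common neighbors reveal all the integers $\langle z_i,z_j\rangle$ with probability at least $0.9$.

Reject independence if some configuration of blocks has this Gram matrix and produces the observed attributes. Under the alternative, this happens with probability at least $0.9$.

A configuration with a given Gram matrix is determined by its values on a maximal linearly independent set of nodes. So there are at most $2^{d^2}$ such configurations. Under independence, any fixed attribute vector has probability at most $(3/4)^n$. The level is thus at most $0.1+2^{d^2}(3/4)^n\le0.2$, and $n_*\le cd^5$.

Now let $N=o(Q^{1/4})$. With probability tending to 1, the sums $\xi_i+\xi_j$, $i<j$, are nonzero and distinct. Condition on these sums and on $\mathbf A$. Since $B$ is translation invariant, $\xi_1$ remains uniform.

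The exponent defining $f$ is a nondegenerate quadratic form. So, up to signs, the products $X_iX_j$ are distinct nontrivial characters of $\xi_1$, and they are orthonormal. Therefore
$$\langle C^U,D^U\rangle=-\sum_{i<j}C^U_{ij}X_iX_j$$
has conditional second moment $\|C^U\|^2/2$. Since $\|D^U\|/N\to1/2$ in probability, (1) and Chebyshev's inequality give the claim. □
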